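\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ue}{\mathbf e}
\newcommand{\Egen}{\mathcal E_{\rm gen}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}

\title{Can feature learning remove the need for early stopping?\\ Depth-dependent rates for interpolation under label noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large deep networks can fit a positive fraction of random labels with no visible benefit from early stopping. In the Rules-and-Facts model, suitable fixed kernels share this property, but their test error decays only as $\alpha^{-1/2}$ in the sample ratio $\alpha=n/d$, whereas the Bayes error decays as $\alpha^{-1}$. We prove that feature learning can both remove the benefit of early stopping and close this gap in rates. We replace the linear component of the kernel by a narrow softsign network with $L\ge1$ hidden layers, and train all its weights jointly with the higher-order component by unregularized gradient flow on the square loss. For every noise level and all large $\alpha$, the flow interpolates the labels and, in the high-dimensional limit, its test error is lowest at convergence. The final error is of exact order $\alpha^{-(L+1)/(L+2)}$. One hidden layer therefore outperforms every smooth dot-product kernel at every stopping time, and each further layer improves the exponent. When the higher-order component is weak enough, the interpolating endpoint attains the Bayes-optimal rate $\alpha^{-1}$, with no logarithmic loss. The proof follows the nonconvex dynamics from initialization to infinite time.
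\end{abstract}

\section{Introduction}

Gradient methods tend to learn the structure shared by the training examples before they fit corrupted labels. This is the usual reason for stopping them early \citep{yao,li}. \citet{bz} found that the practice brings essentially nothing to large, deep convolutional networks on a noisy CIFAR10 task. These networks have the lowest test errors among the models compared, and reach them after classifying every random label correctly.

The same paper gives a solvable counterpart for kernel gradient flow in the Rules-and-Facts (RAF) model of \citet{farne}. Training to interpolation is optimal exactly when the higher-order part of the kernel is strong enough relative to its linear part, with a threshold set by the noise level. The representation in that theory is fixed in advance, and even the best kernel is polynomially worse than the Bayes classifier. How a learned representation could produce the observed behavior is left open.

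\begin{center}\fbox{\parbox{0.92\columnwidth}{\textbf{Question.} Can a network that learns its features by plain gradient flow fit extensive label noise, have its lowest test error at interpolation, and outperform every fixed kernel there? What does depth contribute?}}\end{center}

We answer this question for a minimal extension of the kernel model. We keep a higher-order kernel, which has the capacity to memorize, and replace the linear component by a trained nonlinear network of depth $L$ and width one. The case $L=0$ is the kernel model itself.

\paragraph{Main theoretical result.}
Fix $L\ge1$, the fraction of random labels, and the strength of the higher-order kernel. For every sufficiently large sample ratio $\alpha$, as $n,d\to\infty$, the flow converges to an interpolating predictor, the optimal stopping time is infinite, and
\[
\Egen(\infty)\asymp\alpha^{-\frac{L+1}{L+2}}.
\]
The exponent rises from $1/2$ for kernels to $2/3,\,3/4,\,4/5,\dots$ and tends to the Bayes-optimal value $1$. Nothing is tuned to the noise level. The result includes the kernel strengths for which the model with $L=0$ needs early stopping at every $\alpha$. If the higher-order kernel is weak enough relative to $\alpha$, the endpoint has error $O(1/\alpha)$ at every depth $L\ge1$.

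The network achieves this by sharpening its transition across the decision boundary, so that only a shrinking slab of examples can move the boundary. Memorization ends the sharpening but never reverses it. Depth determines how far the sharpening has gone by then.

\subsection*{Related work.}

\paragraph{Feature learning with label noise.}
\citet{han} and \citet{mu} follow shallow networks into the phase where they fit noisy labels, and find that the test error deteriorates. \citet{frei} and \citet{cao} prove benign overfitting for two-layer networks on mixture data whose dimension exceeds the sample size. They bound the final error and do not show that it improves on all earlier errors. Here $n\gg d$, the data have no margin, and we compare all times along the trajectory.

\paragraph{Benign overfitting and memorizing components.}
Splitting an interpolant into a part that predicts and a part that memorizes is a standard idea \citep{bllt,bmr}. Such a part has been added on purpose through spiky kernels \citep{haas} and per-sample variables \citep{hu,sop}, and interpolation is known to be compatible with optimal rates \citep{brt}. One can always add spikes to a good estimator after training. In our model both parts are trained together on one residual, and each influences the other at leading order.

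\paragraph{Sharpening and depth.}
Growth of the logit scale like $t^{1/3}$, driven by a boundary layer, was identified for single-layer softmax models by \citet{liu} and \citet{kuhn}, in population and online dynamics. That depth can accelerate gradient flow through reparametrization was shown by \citet{arora}. We use both mechanisms, on a fixed noisy sample and up to interpolation.

\paragraph{Fast rates for noisy halfspaces.}
The statistical rate $d/n$ is classical, up to logarithms in general \citep{mn}, and the Bayes error in the proportional limit is known exactly \citep{barbier,farne}. Sigmoidal losses with a prescribed bandwidth are used by \citet{seo} and \citet{dktz}; the former obtain, in fixed dimension, the dependence on the bandwidth that appears in Eq.~\eqref{eq:heuristic}. Here the bandwidth is learned by the flow.

\section{Data \& network dynamics}

\paragraph{Synthetic data model.}
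We use the RAF model with the Gaussian inputs of \citet{farne}. The inputs $x^1,\dots,x^n\sim\mathcal N(0,\Id_d)$ are independent, and $w_\star$ is a unit vector independent of them. Independently for each sample, $y^\mu=\sign(w_\star\cdot x^\mu)$ with probability $1-\varepsilon$, and $y^\mu$ is a uniform random sign otherwise. Here $0<\varepsilon<1$. The test error of a predictor $f_t$ is
\[
\Egen(t)=\mathbb P_x\{\sign f_t(x)\ne\sign(w_\star\cdot x)\}.
\]
We take $n,d\to\infty$ with $n/d\to\alpha$ and all other parameters fixed. ``With high probability'' refers to this limit.

\paragraph{A deep branch and a wide branch.}
Let $\psi(U)=U/(1+|U|)$ be the softsign activation. The deep branch has weights $\theta=(w,s_2,\dots,s_{L+1})\in\mathbb R^d\times\mathbb R^L$ and computes
\[
h_1=\psi(w\cdot x),\qquad h_\ell=\psi(s_\ell h_{\ell-1})\quad(2\le\ell\le L),\qquad g_\theta(x)=s_{L+1}h_L .
\]
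The wide branch is a kernel machine with a higher-order kernel. The full predictor is
\[
f(x)=g_\theta(x)+\sum_{\mu=1}^n a_\mu k(x^\mu,x),\qquad
k(x,x')=\sum_{j\ge3}c_j\Big(\frac{x\cdot x'}{|x||x'|}\Big)^j ,
\]
where $c_j\ge0$ and $\mu_\star^2:=\sum_jc_j\in(0,\infty)$.

\paragraph{Gradient flow.}
With $\mathcal L=\frac1{2n}\sum_\mu(y^\mu-f(x^\mu))^2$, the dynamics are
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla_\theta\mathcal L,\qquad \dot a_\mu=\frac dn\big(y^\mu-f(x^\mu)\big),\qquad w(0)=0,\quad s_\ell(0)=1,\quad \bm a(0)=0 .
\end{equation}
The second equation is the RKHS gradient flow of $\mathcal L$ for the kernel $d\,k$. The factor $d$ gives it the same scale as the tangent kernel $x\cdot x'$ of a first layer. There is no regularization and no schedule. Two scales will govern the trajectory:
\[
T=\frac{\alpha}{\mu_\star^2},\qquad B=T^{\frac L{L+2}} .
\]
The first is the time needed to memorize. The second is the sharpness that the deep branch can reach in that time.

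\paragraph{The kernel model as depth zero.}
If $g_\theta(x)=w\cdot x$, then Eq.~\eqref{eq:flow} is kernel gradient flow for $x\cdot x'/d+k(x,x')$, after a change of time unit. Put $\mu_{\rm c}^2=\pi/[2(1-\varepsilon)^2]-1$. \citet{bz}, working with spherical inputs, show that early stopping is then beneficial if and only if $\mu_\star<\mu_{\rm c}$, for every $\alpha$. They also show that $\cos^2(\pi\Egen)$ is at most the average of $s/(s+\mu_{\rm c}^2)$ over the limiting spectrum of $d^{-1}\sum_\mu x^\mu x^{\mu\top}$, for every smooth dot-product kernel, ridge parameter and time. This spectrum has mean $\alpha$, so Jensen's inequality gives
\begin{equation}\label{eq:kernelbound}
\Egen^{\rm kernel}\ge\frac1\pi\arctan\frac{\mu_{\rm c}}{\sqrt\alpha}.
\end{equation}
We use these facts only for comparison.

\section{Learning curves and the disappearance of early stopping}

\begin{theorem}\label{thm:main}
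Fix $L\ge1$, $\varepsilon\in(0,1)$ and $\bar\mu>0$. There are positive constants $\alpha_0,\kappa,t_1,c,C$, depending only on $L,\varepsilon,\bar\mu$, such that the following holds whenever $\alpha\ge\alpha_0$, $0<\mu_\star\le\bar\mu$ and $B\le\kappa\alpha$.
\begin{enumerate}
\item[(i)] \emph{Interpolation.} With high probability, $\mathcal L(t)\le\frac12e^{-t/T}$ for all $t$, and the flow converges to a predictor with $f_\infty(x^\mu)=y^\mu$ for every $\mu$.
\item[(ii)] \emph{Learning curve.} With high probability, for all $t\in(0,\infty]$,
\[
c\ \le\ \Egen(t)\,\sqrt\alpha\,\big(1+\min\{t,T\}\big)^{\frac L{2L+4}}\ \le\ C .
\]
\item[(iii)] \emph{No benefit from early stopping.} In probability,
\[
\Egen(\infty)-\inf_{t>0}\Egen(t)\to0,\qquad \sup_{t_1\le t\le t'\le\infty}\big[\Egen(t')-\Egen(t)\big]\to0 .
\]
Moreover, for each finite $\bar t$ there is a $\gamma>0$, independent of $d$, such that with high probability $\Egen(t)\ge\Egen(\infty)+\gamma$ for all $0<t\le\bar t$.
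\end{enumerate}
For fixed $\mu_\star$, the condition $B\le\kappa\alpha$ holds for all large $\alpha$, and $\Egen(\infty)\asymp\alpha^{-(L+1)/(L+2)}$.
\end{theorem}

The limits in (iii) are taken at fixed $\alpha$, where the test error stays bounded away from zero. They are uniform in time, so they cover stopping rules that depend on the data, on $d$, or on $w_\star$. We now describe the argument informally; the proofs are in the appendices.

\paragraph{Depth determines the exponent.}
A composition of softsign units is again a softsign unit. Write $w=s_1(w_\star+\omega)$ with $\omega\perp w_\star$. When $s_1,\dots,s_{L+1}>0$, induction on the layers gives
\begin{equation}\label{eq:closed}
g_\theta(x)=A\,\psi\big(\beta\,(w_\star+\omega)\cdot x\big),\qquad \beta=\sum_{j=1}^Ls_1\cdots s_j,\qquad A=\frac{s_1\cdots s_{L+1}}\beta .
\end{equation}
We call $A$ the amplitude and $\beta$ the sharpness. The test error of $g_\theta$ is $\pi^{-1}\arctan|\omega|$. All depths $L\ge1$ represent the same functions, so the effect of depth is entirely dynamical.

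The amplitude approaches $1-\varepsilon$. The remaining approximation error comes from a slab of width $1/\beta$ around the boundary, and drives each hidden weight according to $s_\ell\dot s_\ell\asymp1/\beta$. Since $\beta\approx s_1^L$, this gives $\beta\asymp t^{L/(L+2)}$. The slab contains about $n/\beta$ samples, which locate the boundary to within a fraction $\sqrt{d\beta/n}$ of its width. Hence
\begin{equation}\label{eq:heuristic}
|\omega|\asymp(\alpha\beta)^{-1/2}.
\end{equation}
Around time $T$ the wide branch absorbs the residual, and $\beta$ saturates at order $B$.

\paragraph{Memorization does not reverse the improvement.}
Orders of magnitude cannot exclude a late rise of the error by a constant factor. During memorization, the deep branch fits a mixture of the labels and its own past predictions. Both $\omega$ and $-\dot\omega$ then solve integral equations with nonnegative kernels. Past predictions are less sharp than the present one, so the mean residual changes sign at most once on each side of the boundary. We use this to show that the forcing terms of the two equations are nonnegatively correlated at every pair of times. It follows that $\omega\cdot\dot\omega<0$ throughout memorization (Appendix~\ref{app:mono}).

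\section{Interpolation at the Bayes-optimal rate}

For a uniformly random $w_\star$, the limiting Bayes error is asymptotic to $C_{\rm BO}(\varepsilon)/\alpha$ with $C_{\rm BO}(\varepsilon)>0$ \citep{farne}. The error $(\alpha B)^{-1/2}$ of Theorem~\ref{thm:main} reaches this order when $B\asymp\alpha$, that is, when the final slab contains of order $d$ samples. Weakening the wide branch further does not destroy the rate.

\begin{theorem}\label{thm:bayes}
With the constants of Theorem~\ref{thm:main}, let $\alpha\ge\alpha_0$, $0<\mu_\star\le\bar\mu$ and $B\ge\kappa\alpha/2$. Then statement (i) holds, and with high probability
\[
\Egen(\infty)\le C/\alpha .
\]
\end{theorem}

The condition on $B$ only requires $\mu_\star$ to be below a constant multiple of $\alpha^{-1/L}$. The bound is uniform as $\mu_\star\downarrow0$.

\paragraph{Three regimes.}
At large $\alpha$ we obtain the following picture. The endpoint interpolates in all three cases.
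\begin{itemize}
\item \textbf{Fixed features,} $L=0$. The error is at least of order $\alpha^{-1/2}$ at every time, by Eq.~\eqref{eq:kernelbound}. Early stopping is needed when $\mu_\star<\mu_{\rm c}$.
\item \textbf{Learned features, $B\le\kappa\alpha$.} Early stopping is not needed, on either side of $\mu_{\rm c}$. The endpoint improves on the best kernel by a factor of order $\sqrt B$.
\item \textbf{Learned features, $B\ge\kappa\alpha/2$.} The endpoint is within a constant factor of the Bayes error.
\end{itemize}
The last two regimes overlap. In the overlap, one predictor fits every label, is the best point of its trajectory, and is optimal up to a constant among all learning algorithms.

\section{Discussion and Conclusion}

The model shows one way in which a learned representation can acquire a favorable geometry. At initialization, the tangent kernel of the first layer is the linear kernel $x\cdot x'$. Training turns it into a multiple of $\psi'(U(x))\psi'(U(x'))\,x\cdot x'$, where $U$ is the argument of $\psi$ in Eq.~\eqref{eq:closed}. This kernel is concentrated near the decision boundary. Most random labels lie outside that region and are stored with little effect on the rule. A rotation-invariant kernel cannot have this property.

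The result has limits. The deep branch has width one and a zero-initialized first layer, and the wide branch is a fixed kernel without low-order terms. The separation into two branches is thus part of the architecture, and we do not show that a standard convolutional network develops it. The softsign is used for Eq.~\eqref{eq:closed} and for the sign argument. The threshold $\alpha_0$ is not explicit, and for $B>\kappa\alpha$ we do not know whether early stopping gains a constant factor. Finally, one hidden layer already removes the benefit of early stopping here, so the model does not reproduce the deterioration that \citet{bz} observe in shallow convolutional networks.

\appendix

\section{From the two-branch network to a reduced flow}\label{app:red}

This appendix removes the off-diagonal part of the kernel and collects the estimates on the sample. Appendices~\ref{app:early}--\ref{app:mono} are deterministic given these estimates.

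\paragraph{Setting and notation.}
Let $z=w_\star\cdot x$ and $\xi=x-zw_\star$. Then $\xi$ is a standard Gaussian vector in $w_\star^\perp$, independent of $(z,y)$. Put $A_\star=1-\varepsilon$ and $\eta=y-A_\star\sign z$, so that $\E[\eta\mid x]=0$ and $\E[\eta^2\mid x]=1-A_\star^2$. We write $\av F$ for the average of $F$ over the training set and $\|F\|=\av{F^2}^{1/2}$. The symbol $\E$ averages over a fresh sample with the weights held fixed, and $\ue$ denotes a unit vector. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $d$, and do not depend on $\alpha$ or $\mu_\star$ unless stated. We take $\alpha$ large, so $T\gtrsim\alpha$, and $\|\av{xx^\top}\|_\op\le9$ with high probability.

\paragraph{The reduced flow.}
Let $K$ be the Gram matrix of $k$ and $u=K\bm a$. Equation~\eqref{eq:flow} gives $\dot u=\frac dnKr$, where $r$ is the residual. Replacing $\frac dnK$ by $\Id/T$ defines the reduced flow
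\begin{equation}\label{eq:red}
\dot\theta=\av{r\nabla_\theta g},\qquad \dot u=r/T,\qquad r=y-g-u,\qquad u_0=0 .
\end{equation}

\begin{lemma}\label{lem:red}
With high probability, both flows converge, satisfy $\|r_t\|\le e^{-t/2T}$, and have $\int_0^\infty|\dot\theta|\,dt\le\sqrt T$. If $g_t^\circ$ is the deep branch of the reduced flow, then
\[
\sup_{0<t\le\infty}\frac{\E(f_t-g_t^\circ)^2}{\min\{t,1\}^2}\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Constants here may depend on $\alpha$ and $\mu_\star$. The cosine between two independent inputs has sixth moment at most $15/d^3$. The off-diagonal part of $K$ therefore has mean squared Frobenius norm $O(1/d)$, and $\epsilon_d:=\|\frac dnK-\Id/T\|_\op\to0$ in probability. For both flows,
\[
-\tfrac12\tfrac{d}{dt}\|r\|^2\ge|\dot\theta|^2+\|r\|^2/(2T)\ge\sqrt{2/T}\,|\dot\theta|\,\|r\| .
\]
This gives the decay of $r$, the convergence of $\theta$ and $\bm a$, and $\int_t^\infty|\dot\theta|\le\sqrt Te^{-t/2T}$.

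Write $g=\Gamma(w\cdot x;s)$. For bounded $s$, the functions $\Gamma$, $\Gamma'$ and $\nabla_s\Gamma$ are bounded and Lipschitz. The reduced residual $r^\circ$ is bounded entrywise, because $u^\circ$ is an exponential average of $y-g^\circ$. Hence
\[
\av{r\nabla g}-\av{r^\circ\nabla g^\circ}=\av{(r-r^\circ)\nabla g}+\av{r^\circ(\nabla g-\nabla g^\circ)}=O(|\theta-\theta^\circ|+\|u-u^\circ\|).
\]
Gronwall's inequality gives $|\theta-\theta^\circ|\le C\epsilon_dte^{Ct}$. Together with the tail bound, this shows that $|\theta-\theta^\circ|/\min\{t,1\}\to0$ uniformly in $t$. Finally $|\bm a_t|^2\lesssim n\min\{t,1\}^2$ and $\E\sum_\mu k(x^\mu,x)^2\lesssim n/d^3$. On a fresh input, the wide branch thus has mean square $O(\min\{t,1\}^2/d)$.
\end{proof}

From now on, all weights are those of the reduced flow.

\paragraph{Estimates on the sample.}
Let $\mathcal C$ be the class of functions $F(z,y)$ that are bounded by one and $\alpha^2$-Lipschitz in $z$ on each open half-line.

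\begin{lemma}\label{lem:sample}
With high probability, for all $F,G\in\mathcal C$, $j\in\{0,1,2\}$ and $\beta,R\in[1,\alpha]$,
\begin{align}
|\av{z^jF}-\E z^jF|&\le\alpha^{-10},\tag{S1}\\
|\av{F\xi}\cdot\av{G\xi}-\E[FG]/\alpha|&\le\alpha^{-10},\tag{S2}\\
\|\av{F\xi\xi^\top}-(\E F)\Id\|_\op&\lesssim(\E F^2/\alpha)^{1/2}+1/\alpha,\tag{S3}\\
\sup_{\ue}\big\langle\big((\ue\cdot\xi)^2-R(1+\beta|z|)^{1/2}\big)_+\big\rangle&\lesssim1/\alpha+e^{-cR}/\beta.\tag{S4}
\end{align}
\end{lemma}

\begin{proof}
For fixed $F$, (S1) is the law of large numbers. Now condition on all $(z^\mu,y^\mu)$. The coordinates of $(\av{F\xi},\av{G\xi})$ are $d-1$ independent centered Gaussian pairs with covariance $\av{FG}/n$, which gives (S2) for fixed $F,G$. Bernstein's inequality for weighted $\chi^2$ variables and a $\frac14$-net of the sphere give (S3) for fixed bounded $F$. The class $\mathcal C$ does not depend on $d$ and is totally bounded in the supremum norm on each interval $|z|\le z_0$. A finite net therefore makes these bounds uniform. For (S3), the region $|z|>z_0$ contributes $O(1/\alpha)$ when $z_0$ is large, by the bound for its indicator.

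For (S4), monotonicity allows us to take $\beta$ and $R$ to be powers of two. Put $\Theta=R(1+\beta|z|)^{1/2}$. The average is convex in $\ue$, and the unit ball lies in the convex hull of $5^d$ vectors of norm two. For a standard Gaussian $N$ and fixed $\Theta$, we have $\E e^{(4N^2-\Theta)_+/16}\le1+\sqrt2e^{-\Theta/16}$. By Markov's inequality and a union bound, the supremum is at most $16(\sqrt2\av{e^{-\Theta/16}}+2d/n)$ with probability at least $1-5^de^{-2d}$. Finally, $\E e^{-\Theta/16}\lesssim e^{-R/32}/\beta$.
\end{proof}

We work on this event. The next lemma is uniform over directions, so it applies to weights that depend on the data.

\begin{lemma}\label{lem:slab}
Let $|\varphi(U)|\lesssim(1+|U|)^{-2}$, and let $\varphi'$ obey the same bound for $U\ne0$; a jump at zero is allowed. Let $\Psi(V,y)$ be bounded and Lipschitz in $V$. Suppose that $\epsilon$ is small, $1\le\tilde\beta\le\beta\le\epsilon\alpha$ and $|\zeta|,|\tilde\zeta|\le\epsilon$. With $U=\beta z+\zeta\cdot\xi$ and $\tilde U=\tilde\beta z+\tilde\zeta\cdot\xi$,
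\[
\big\|\av{\Psi(\tilde U,y)\varphi(U)\xi\xi^\top}-\E[\Psi(\tilde\beta z,y)\varphi(\beta z)]\,\Id\big\|_\op\lesssim\epsilon^{1/4}/\beta,\qquad \av{|\varphi(U)|}\lesssim1/\beta .
\]
\end{lemma}

\begin{proof}
For $\zeta=\tilde\zeta=0$, use (S3) and (S1). In general, apply (S4) with $\Theta=\epsilon^{-1/2}(1+\beta|z|)^{1/2}$; its right-hand side is $O(\epsilon/\beta)$. Call a sample bad if $(\ue\cdot\xi)^2>2\Theta$ for the unit vector along $\zeta$ or along $\tilde\zeta$. On such a sample $\Theta\le((\ue\cdot\xi)^2-\Theta)_+$, so $\av{\Theta\ind_{\rm bad}}\lesssim\epsilon/\beta$. A second use of (S4) gives $\av{(1+(\ue\cdot\xi)^2)\ind_{\rm bad}}\lesssim\epsilon/\beta$ for every $\ue$.

On the other samples, both shifts are at most $\sqrt2\,\epsilon^{3/4}(1+\beta|z|)^{1/4}$. Hence $|\varphi(U)|\lesssim(1+\beta|z|)^{-2}$, which gives the second claim. The shifts change $\Psi\varphi$ by at most a constant times
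\[
\Delta=\epsilon^{3/4}(1+\beta|z|)^{-7/4}+\ind\{\beta|z|\le2\epsilon^{3/4}\}.
\]
By (S4), and by (S1) for a Lipschitz majorant, $\av{\Delta(\ue\cdot\xi)^2}\le\av{\Delta\Theta}+O(\epsilon/\beta)\lesssim\epsilon^{1/4}/\beta$.
\end{proof}

We record some consequences. By Cauchy--Schwarz, $\av{|\varphi(U)||\ue\cdot\xi|}\lesssim1/\beta$. The derivatives of $\Phi=\psi$ and of $\Phi(U)=U\psi'(U)$ are bounded by $\psi'(U)=(1+|U|)^{-2}$. Integrating along the segment from $0$ to $\zeta$ therefore gives the first estimate below, and (S1) then gives the other two:
\begin{equation}\label{eq:lip}
\begin{gathered}
\av{|\Phi(U)-\Phi(\beta z)|^j}\lesssim|\zeta|^j/\beta\quad(j=1,2),\\
\av{|\psi(U)-\sign z|}\lesssim\beta^{-3/4},\qquad\|\psi(U)-\sign z\|\lesssim\beta^{-1/2}.
\end{gathered}
\end{equation}
The last two bounds also hold for $U\psi'(U)$, since $|U|\psi'(U)\le1-|\psi(U)|$.

\section{The first phase of training}\label{app:early}

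In the coordinates of Eq.~\eqref{eq:closed}, $g=A\psi(U)$ with $U=\beta(z+\omega\cdot\xi)$. Define
\[
p_A=\av{rg},\qquad p_\beta=A\av{rU\psi'(U)},\qquad p_\omega=A\beta\av{r\psi'(U)\xi},\qquad \lambda_\ell=\frac1\beta\sum_{j=\ell}^Ls_1\cdots s_j .
\]
Thus $1=\lambda_1>\dots>\lambda_{L+1}=0$ and $A=\lambda_Ls_{L+1}$. The derivatives of $\log\beta$ and $\log A$ with respect to $\log s_\ell$ are $\lambda_\ell$ and $1-\lambda_\ell$. The flow becomes
\begin{equation}\label{eq:coord}
s_1\dot s_1=p_\beta-\omega\cdot p_\omega,\qquad s_\ell\dot s_\ell=\lambda_\ell p_\beta+(1-\lambda_\ell)p_A\ \ (\ell\ge2),\qquad s_1^2\dot\omega=p_\omega-s_1\dot s_1\omega .
\end{equation}
The population flow is obtained by replacing $\av\cdot$ with $\E$ and setting $u=0$. By symmetry, it has $\omega=0$.

\begin{lemma}\label{lem:pop}
Along the population flow, all $s_\ell$ are positive for $t>0$. As $t\to\infty$, we have $A\to A_\star$, $s_1\to\infty$, and $s_\ell/s_1\to1$ for $\ell\le L$. There are arbitrarily large times $t_0$ at which $|p_A|<p_\beta/(2s_1^2\log s_1)$.
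\end{lemma}

\begin{proof}
We have $\dot s_1(0)=\E[yz]>0$. For $t>0$ the loss is strictly below that of $g=0$, so no $s_\ell$ can vanish, and $A\ge c$ for $t\ge1$.

The signs of $p_A$ and $p_\beta$ are those of $A_\star-A\bar\psi_A(\beta)$ and $A_\star-A\bar\psi_\beta(\beta)$. Here $\bar\psi_A$ and $\bar\psi_\beta$ are the means of $\psi$ under the densities on $U>0$ proportional to $\psi e^{-U^2/2\beta^2}$ and $\psi(1-\psi)e^{-U^2/2\beta^2}$. Both means tend to zero with $\beta$. Both have a positive derivative, equal to the covariance of $\psi(U)$ and $U^2/\beta^3$. Also $\bar\psi_\beta<\bar\psi_A$, since $1-\psi$ decreases.

For small $t>0$, both $p_A$ and $p_\beta$ are positive. At a first zero of $p_\beta$ we would have $p_A<0$. Then $\dot A<0$ and $\dot\beta\le0$, so $A\bar\psi_\beta$ would have a negative derivative while reaching $A_\star$ from below. Hence $p_\beta>0$ for all $t>0$. At any zero of $p_A$, we have $\dot\beta>0$ and $\dot A\ge0$. So $p_A$ changes sign at most once, from positive to negative.

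For $t\ge1$ we now have $\beta\ge s_1\ge c$ and $A<A_\star/\bar\psi_\beta\le C$. The quantities $p_A,p_\beta$ are then bounded, so $s_\ell^2\lesssim t$, and the loss decreases at rate at least $\dot s_1^2+\dot s_{L+1}^2\gtrsim(p_\beta^2+p_A^2)/t$. Thus $p_A,p_\beta\to0$ along a sequence of times. They have no common zero at finite $\beta$, so $\beta\to\infty$ and $A\to A_\star$ along this sequence. The decreasing quantity $\E(g-A_\star\sign z)^2$ therefore tends to zero, and both limits hold as $t\to\infty$.

While $p_A>0$, we have $s_\ell\ge1$ for $\ell\ge2$, so $s_{L+1}=A/\lambda_L\le LA$. Afterwards $s_{L+1}$ decreases. It is therefore bounded, which gives $\int|p_A|\,dt<\infty$ and $\lambda_L\ge c$ for $t\ge1$. Consequently $s_\ell^2/2=\int_0^t\lambda_\ell p_\beta+O(1)$. Since $\beta\to\infty$, the integral of $p_\beta$ diverges, and $s_\ell\to\infty$ for all $\ell\le L$. Then $\lambda_\ell\to1$ and $s_\ell/s_1\to1$. Finally, $p_\beta/(s_1^2\log s_1)=\frac d{dt}\log\log s_1$ is not integrable at infinity, whereas $|p_A|$ is.
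\end{proof}

\begin{lemma}\label{lem:early}
Fix $t_1<\infty$. For large $\alpha$ and $0<t\le t_1$, we have $|\theta-\theta^{\rm pop}|\lesssim t/\sqrt\alpha$ and $|\omega|\asymp\alpha^{-1/2}$, with constants depending on $t_1$.
\end{lemma}

\begin{proof}
The weights are bounded because $\int|\dot\theta|^2\le\frac12$, so $u=O(1/\alpha)$ entrywise. By (S1) and (S2), the empirical and population vector fields differ by $O(\alpha^{-1/2})$ along the population trajectory. The Lipschitz bound in the proof of Lemma~\ref{lem:red} and Gronwall's inequality give the first claim. Hence $s_1\asymp t$ and $|\omega|\lesssim\alpha^{-1/2}$.

For the lower bound, write $g=\Gamma(w\cdot x)$, $F(V,y)=(y-\Gamma(V))\Gamma'(V)$ and $w_\perp=s_1\omega$. Then
\[
\dot w_\perp=\av{F(s_1z,y)\xi}+M_tw_\perp+O(1/\alpha),\qquad M_t=\int_0^1\av{\partial_VF(s_1(z+\iota\,\omega\cdot\xi),y)\,\xi\xi^\top}\,d\iota .
\]
The matrix $M_t$ is bounded. By Lemma~\ref{lem:slab} with $\beta=1$, there is a bounded scalar $\gamma_t$ such that $M_t-\gamma_t\Id\to0$ as $\alpha\to\infty$, uniformly on compact subsets of $(0,t_1]$. Let $\mathbf h=\av{\eta\xi}$, so $|\mathbf h|\lesssim\alpha^{-1/2}$. Using (S2), and $|w_\perp|\lesssim t/\sqrt\alpha$ near $t=0$, we obtain uniformly on $(0,t_1]$
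\[
\tfrac d{dt}(\mathbf h\cdot w_\perp)=\alpha^{-1}\big[(1-A_\star^2)\E\Gamma'(s_1z)+o(1)\big]+\gamma_t\,\mathbf h\cdot w_\perp .
\]
The bracket is bounded below by a positive constant. Thus $\mathbf h\cdot w_\perp\gtrsim t/\alpha$ and $|\omega|\gtrsim\alpha^{-1/2}$.
\end{proof}

\section{Derivation of the learning curve}\label{app:curve}

\paragraph{The residual as a memory of past predictions.}
Choose a large $t_0$ as in Lemma~\ref{lem:pop}. In this appendix and the next, we restart the clock at $t_0$. Quantities without a time subscript are evaluated at time $t$. Solving the equation for $u$ gives
\begin{equation}\label{eq:memory}
r=\nu_t\tilde y+\int g_\tau\,m_t(d\tau)-g,\qquad \nu_t=e^{-t/T},\qquad m_t(d\tau)=\ind_{[0,t]}(\tau)\,e^{-(t-\tau)/T}\frac{d\tau}T .
\end{equation}
Here $\tilde y=r_0+g_0$ differs from $y$ by at most $C(t_0)/\alpha$ entrywise, and $m_t$ has mass $1-\nu_t$. The corresponding residual with ideal direction and amplitude is
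\[
\bar r=\nu_t\eta+A_\star\rho_t(z),\qquad \rho_t(z)=\nu_t\sign z+\int\psi(\beta_\tau z)\,m_t(d\tau)-\psi(\beta z).
\]
Fix a small $\delta$, and let $t_\delta\le\infty$ be the first time at which $\beta=\delta\alpha$. Write
\[
s=s_1,\quad b=\log\beta,\quad \zeta=\beta\omega,\quad \sigma=(\alpha\beta)^{-1/2},\quad Z=\max\Big\{K_0\beta\sigma,\ \sup_{\tau\le t}|\zeta_\tau|\Big\},\quad S=T^{\frac1{L+2}} .
\]
Let $T_1$ be the first time at which $s=\kappa_0S$.

The constants are chosen in the following order: $\kappa_0$ small; then $K_1$ (used below), $t_0$ and $K_0$ large; finally $\delta$ small and $\alpha$ large. We write $o(1)$ for a quantity that is uniformly small when $s$ is large, $\delta$ is small and $\alpha$ is large. Only the last two thresholds may depend on $t_0$. Averaging a bounded $o(1)$ term against $m_t$ gives $o(1)$, since $m_t([0,\tau])\le\tau/T$. The error $\tilde y-y$ is $o(1/\beta)$ and is absorbed in the remainders below.

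\begin{proposition}\label{prop:curve}
For $t<t_\delta$, we have $\dot b>0$ and $A=A_\star+o(1)$. With constants that may depend on $t_0$,
\[
\beta\asymp(1+\min\{t,T\})^{\frac L{L+2}},\qquad|\omega|\lesssim\sigma,\qquad|\dot\omega|\lesssim\sigma\dot b,\qquad b_t-b_\tau\lesssim e^{-\tau/2T}\quad(T\le\tau\le t).
\]
\end{proposition}

\begin{proof}
We show by continuity that the following inequalities persist up to $t_\delta$:
\begin{gather}
p_\beta>0,\qquad |p_A|\le\frac{p_\beta}{s^2\log s},\qquad |p_\omega|\le K_1\frac Z\beta\,p_\beta,\tag{H1}\\
\frac{s_\ell}s\in[\tfrac12,2]\ \ (\ell\le L),\qquad\frac A{A_\star}\in[\tfrac12,2],\qquad Z\le\delta^{1/4},\tag{H2}\\
\sqrt{2\pi}\,\beta p_\beta/A_\star^2\in[\tfrac12,2]\quad\text{if }t\le T_1.\tag{H3}
\end{gather}
At time zero, (H1) and (H2) hold strictly by Lemmas~\ref{lem:pop} and~\ref{lem:early}, for large $K_0$. Step~2 gives (H3) at that time, when there is no memory. Assume that they hold up to time $t$. Then $r$ is bounded entrywise, and Lemma~\ref{lem:slab} applies with $\epsilon=\delta^{1/4}$. Implied constants in the proof do not depend on $K_1,t_0,K_0$.

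\emph{Step 1: velocities.} Put $\vartheta=p_\beta/s^2$ and $\Omega=p_\omega/p_\beta$. For $\ell\le L$ we have $1-\lambda_\ell=O(1/s)$, so Eq.~\eqref{eq:coord} gives $s_\ell\dot s_\ell=(1+o(1))p_\beta$. Thus $s$, $\beta$ and $Z$ are nondecreasing, $s_\ell/s=1+o(1)$, and $\beta=(1+o(1))s^L$. In particular, a large $t_0$ makes every $o(1)$ term small. Moreover,
\begin{equation}\label{eq:vel}
\dot b=(L+o(1))\vartheta,\qquad \dot A/A=Mp_A+O(\vartheta/s)=o(\vartheta),\qquad \dot\omega=\vartheta\big(\Omega-(1+o(1))\omega\big),
\end{equation}
where $M=\sum_{\ell\ge2}(1-\lambda_\ell)^2/s_\ell^2\asymp1$. By Eq.~\eqref{eq:lip}, $p_\beta\lesssim\beta^{-3/4}$. Hence $\vartheta=o(\min\{1,\beta/s^2\})$.

\emph{Step 2: amplitude and sharpness before $T_1$.} By (H3), $dt\asymp s^{L+1}ds$. For $0\le\gamma\le1$, this gives
\begin{equation}\label{eq:past}
\frac1T\int_0^t\beta_\tau^{-\gamma}\,d\tau\lesssim(s/S)^{L+2}\beta^{-\gamma}\le\kappa_0\beta^{-\gamma}.
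\end{equation}
In particular $t\le T/4$. Insert Eq.~\eqref{eq:memory} into $\av{r\psi(U)}=p_A/A=O(\beta^{-3/4})$ and use Eqs.~\eqref{eq:lip} and~\eqref{eq:past}. We obtain
\[
|A-A_\star|\le I_t+C\beta^{-3/4},\qquad I_t:=\int|A_\tau-A_\star|\,m_t(d\tau).
\]
Since $T\dot I=|A-A_\star|-I\le C\beta^{-3/4}$, Eq.~\eqref{eq:past} yields $|A-A_\star|\lesssim\beta^{-3/4}$. Therefore $\|g-A_\star\psi(\beta z)\|\lesssim\beta^{-3/4}+Z\beta^{-1/2}$ and $\|r-\bar r\|=o(\beta^{-1/2})$. In $p_\beta$, replace $r$ by $\bar r$ using Cauchy--Schwarz, then $U$ by $\beta z$ using Eq.~\eqref{eq:lip}, then $\av\cdot$ by $\E$. The result is
\begin{equation}\label{eq:Pi}
p_\beta=A_\star^2\Pi_t+o(1/\beta),\qquad \Pi_t:=\E[\rho_t(z)\,\beta z\,\psi'(\beta z)].
\end{equation}
By Eq.~\eqref{eq:past}, $\rho_t$ is within $O(\kappa_0\beta^{-1/2})$ of $\sign z-\psi(\beta z)$ in $L^2$. Since $\int|U|(1+|U|)^{-3}dU=1$, we get $\sqrt{2\pi}\beta\Pi_t=1+O(\kappa_0)+o(1)$. This improves (H3) for small $\kappa_0$, which we now fix.

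\emph{Step 3: saturation after $T_1$.} Define
\[
\mathcal V_t=\|g-\tilde y\|^2+\int_0^t\|g-g_\tau\|^2e^{\tau/T}\frac{d\tau}T .
\]
Equation~\eqref{eq:memory} reads $e^{t/T}r=\tilde y-g+\int_0^t(g_\tau-g)e^{\tau/T}d\tau/T$. It gives an exact identity, valid at all times and without (H1)--(H3):
\begin{equation}\label{eq:lyap}
\dot{\mathcal V}=-2e^{t/T}\av{r\dot g}=-2e^{t/T}|\dot\theta|^2 .
\end{equation}
By Eq.~\eqref{eq:lip} and (S1), $\av{\eta(g-A_\star\sign z)}=o(1/\beta)$. Hence
\[
\|g-\tilde y\|^2=\|\eta\|^2+\|g-A_\star\sign z\|^2+o(1/\beta).
\]
It follows that $\mathcal V_t\ge\|\eta\|^2-1/\beta$. For $t\le T_1$, Step~2 and Eq.~\eqref{eq:past} with $\gamma=1$ also give
\begin{equation}\label{eq:energy}
\mathcal V_t\le\|\eta\|^2+C/\beta .
\end{equation}
Therefore $\int_{T_1}^te^{\tau/T}|\dot\theta|^2d\tau\lesssim S^{-L}$. By Cauchy--Schwarz and $T=S^{L+2}$, we obtain $|\theta_t-\theta_\tau|\lesssim Se^{-\tau/2T}$ for $T_1\le\tau\le t$. After $T_1$ we thus have $s\asymp S$, $\beta\asymp B$ and $b_t-b_\tau\lesssim e^{-\tau/2T}$. Equation~\eqref{eq:vel} then gives $A=A_\star+o(1)$, and Eq.~\eqref{eq:energy} remains valid.

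For fixed $\Lambda\ge1$ and $t\le\Lambda T$, the left side of Eq.~\eqref{eq:past} is now $O(\Lambda\beta^{-\gamma})$. The proof of Eq.~\eqref{eq:Pi} therefore applies on that interval, with an $o(1)$ depending on $\Lambda$.

\emph{Step 4: the direction.} Let $c_0=A_\star\sqrt{2/\pi}$. Suppose that $\varphi$ is continuous and that $\varphi,\varphi',\varphi''$ are $O((1+|U|)^{-2})$ away from zero. Put
\[
J_\varphi(x)=\frac12\int x\,\psi'(xU)\varphi(U)\,dU\qquad(0<x\le1).
\]
Inside a memory integral, the argument of $J_\varphi$ is $\beta_\tau/\beta$. Differentiate along the segment from $(0,0)$ to $(\zeta,\zeta_\tau)$ and apply Lemma~\ref{lem:slab}. Then use $\beta\E G(\beta z)=(2\pi)^{-1/2}\int G+o(1)$, valid uniformly for $|G|\lesssim(1+|U|)^{-2}$, and integrate by parts. This gives
\begin{align*}
\av{y\varphi(U)\xi}&=\av{y\varphi(\beta z)\xi}-c_0\varphi(0)\,\omega+o(Z/\beta),\\
\av{\psi(U_\tau)\varphi(U)\xi}&=\av{\psi(\beta_\tau z)\varphi(\beta z)\xi}+\sqrt{2/\pi}\,J_\varphi\,(\omega_\tau-\omega)+o(Z/\beta),\\
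\av{\varphi(U)\xi}&=\av{\varphi(\beta z)\xi}+o(Z/\beta).
\end{align*}
By (S2), the first term on each right-hand side is $O(\sigma)$, and $\sigma\le Z/\beta$.

We apply this to $\psi'$, $U\psi'^2$, and
\[
\chi(U):=-U\psi''(U)=\frac{2|U|\psi'(U)}{1+|U|}.
\]
Write $J=J_{\psi'}$ and $\tilde J=J_\chi$. Then $x/3\le J(x)\le x$, $0\le\tilde J(x)\le x$, and both functions are $1$-Lipschitz. Define
\[
D=\nu_t+\int J\,dm_t,\qquad P=\frac{\av{\bar r\,\psi'(\beta z)\xi}}{c_0\sigma},\qquad Q=\frac{\av{[\bar r\chi(\beta z)+A_\star\beta z\psi'(\beta z)^2]\xi}}{c_0\sigma}.
\]
The vectors $P$ and $Q$ are bounded. Also $c\le D\le1$, because $m_t([0,T_1])\le\frac14$ and $\beta\asymp B$ after $T_1$. Summing the expansions according to Eq.~\eqref{eq:memory} gives
\begin{align}
\av{r\psi'(U)\xi}&=c_0\Big[\sigma P-D\omega+\int J\omega_\tau\,dm_t\Big]+o(Z/\beta),\label{eq:e1}\\
Y:=\av{[r\chi(U)+AU\psi'(U)^2]\xi}&=c_0\Big[\sigma Q+\int\tilde J(\omega_\tau-\omega)\,dm_t\Big]+o(Z/\beta),\label{eq:e2}\\
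H:=\beta\av{[A\psi'(U)^2-r\psi''(U)]\xi\xi^\top}&=c_0D\,\Id+o(1).\label{eq:e3}
\end{align}
The last line uses Lemma~\ref{lem:slab} directly, the same integrations by parts, and $\int(\psi\psi')'=0$. Since $J|\omega_\tau|$ and $\tilde J|\omega_\tau|$ are at most $Z/\beta$, we have $|Y|\lesssim Z/\beta$.

By (H1), the left side of Eq.~\eqref{eq:e1} is $o(Z/\beta)$. Before $T_1$ we have $D\ge\nu_t\ge\frac34$, so $|\zeta|\le C\beta\sigma+Z/2$. Both $\beta\sigma$ and $Z$ are nondecreasing. For $K_0>2C$, this forces $Z=K_0\beta\sigma$. After $T_1$, Eq.~\eqref{eq:vel} gives $\dot Z\lesssim K_1Z\dot b$, and $b$ increases by a bounded amount. In both cases $Z\le C(K_1)K_0\beta\sigma\le C(K_1)K_0\sqrt\delta$. This completes the improvement of (H2).

\emph{Step 5: persistence of (H1).} We differentiate $p_A,p_\beta,p_\omega$ using
\[
\dot r=-r/T-\dot g,\qquad\dot g=\dot A\psi(U)+A\psi'(U)\dot U,\qquad\dot U=\dot bU+\beta\dot\omega\cdot\xi .
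\]
Since $\psi'$ is Lipschitz, the chain rule holds for almost every $t$. Equations~\eqref{eq:lip} and~\eqref{eq:vel} and the bound $\av{\psi'(U)|\ue\cdot\xi|}\lesssim1/\beta$ give
\begin{align*}
\dot p_\beta+p_\beta/T&=O(\vartheta\beta^{-1/2}),\\
\dot p_A+p_A/T&=\av{(r-g)\dot g}=-(A+o(1))\dot A+O(\vartheta\beta^{-1/2}),\\
\dot p_\omega+p_\omega/T&=(\dot A/A+\dot b)p_\omega-A\beta\big[\dot bY+H\dot\omega+\dot A\av{\psi(U)\psi'(U)\xi}\big].
\end{align*}
The last average is $O(Z/\beta)$ by Step~4. The first line shows that
\begin{equation}\label{eq:positive}
p_\beta(t)\ge p_\beta(0)e^{-Ct}>0 .
\end{equation}
The terms in $1/T$ cancel when we differentiate ratios, leaving
\begin{align}
\frac d{dt}\frac{p_A}{p_\beta}&=-(A^2M+o(1))\frac{p_A}{p_\beta}+O(s^{-5/2}),\nonumber\\
\frac{s^2}{A\beta}\,\dot\Omega&=-H(\Omega-\omega)-LY+o(Z/\beta).\label{eq:Omega}
\end{align}
Near $|p_A/p_\beta|=1/(s^2\log s)$, the logarithmic derivative of $|p_A/p_\beta|$ is at most $-c$. Choose $K_1$ large in terms of the bounds $H\succeq c\,\Id$ and $|\omega|+|Y|\lesssim Z/\beta$. Near $|\Omega|=K_1Z/\beta$, the logarithmic derivative of $|\Omega|$ is then at most $-c\beta/s^2$. Both barriers have logarithmic derivative at least $-C\vartheta$, and $\vartheta=o(\min\{1,\beta/s^2\})$. Neither barrier can be reached.

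This closes the argument. The stated estimates follow from $dt\asymp s^{L+1}ds$ before $T_1$, Step~3, $Z\asymp\beta\sigma$ and Eq.~\eqref{eq:vel}.
\end{proof}

\section{Why the test error keeps decreasing}\label{app:mono}

We now fix $t_0$ and $K_0$, and assume that $t_\delta=\infty$. Then $Z/\beta\asymp\sigma$, and $o(1)$ denotes a bounded quantity that tends to zero as $t\to\infty$, $\alpha\to\infty$ and $\delta\to0$. When two times are involved, both must be large. Define the bounded vectors
\[
\hat\omega=\omega/\sigma,\qquad v=-\dot\omega/(\sigma\dot b),\qquad\text{so that}\qquad\tfrac d{dt}|\omega|^2=-2\sigma^2\dot b\;\hat\omega\cdot v .
\]

\begin{proposition}\label{prop:mono}
There is a $c>0$ such that $\hat\omega_t\cdot v_t\ge c$ whenever $t$, $\alpha$ and $1/\delta$ exceed suitable constants.
\end{proposition}

\paragraph{Two equations with nonnegative kernels.}
We first show that
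\begin{align}
D\omega&=\sigma P+\int J\,\omega_\tau\,dm_t+o(\sigma),\label{eq:I}\\
Dv&=Q+\frac1\sigma\int\tilde J\,(\omega_\tau-\omega)\,dm_t+o(1).\label{eq:II}
\end{align}
The first is Eq.~\eqref{eq:e1}. For the second, let $\Omega^*=\omega-\frac LD[\sigma Q+\int\tilde J(\omega_\tau-\omega)\,dm_t]$. By Eqs.~\eqref{eq:e2}, \eqref{eq:e3} and~\eqref{eq:Omega},
\[
\dot\Omega=-\frac{A\beta}{s^2}\big[c_0D(\Omega-\Omega^*)+o(\sigma)\big].
\]
Since $\partial_t\bar r=-\bar r/T-A_\star\dot b\,\beta z\psi'(\beta z)$, (S2) gives $|\dot Q|\lesssim\dot b+1/T$. Differentiating the memory integrals, with $J,\tilde J$ Lipschitz and $|\dot\omega|\lesssim\sigma\dot b$, then gives
\[
|\dot\Omega^*|\lesssim\sigma(\dot b+1/T)=o(\sigma\beta/s^2).
\]
The bounded quantity $X=|\Omega-\Omega^*|/\sigma$ therefore satisfies $\dot X\le-(\beta/s^2)(cX-o(1))$. Because $\beta/s^2\gtrsim(1+t)^{-1/3}$, integration over $[t/2,t]$ yields $X=o(1)$. Equation~\eqref{eq:vel} now gives Eq.~\eqref{eq:II}.

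\paragraph{The two forcing terms are positively correlated.}

\begin{lemma}\label{lem:sign}
Fix $\Lambda\ge1$. For $\tau_1,\tau_2\le\Lambda T$, we have $P_{\tau_1}\cdot Q_{\tau_2}\ge-o(1)$. If also $\tau_1\le T$ and $\beta_{\tau_1}\asymp\beta_{\tau_2}$, then $P_{\tau_1}\cdot Q_{\tau_2}\ge c-o(1)$, with $c>0$ independent of $\Lambda$.
\end{lemma}

\begin{proof}
Use a subscript $i$ for time $\tau_i$, and write $\psi_i'=\psi'(\beta_iz)$ and $\chi_i=\chi(\beta_iz)$. By (S2), up to $O(\alpha^{-9})$,
\begin{equation}\label{eq:three}
\frac{c_0^2\,P_1\cdot Q_2}{\sqrt{\beta_1\beta_2}}=\nu_1\nu_2(1-A_\star^2)\E[\psi_1'\chi_2]+A_\star^2\E[\rho_1\rho_2\psi_1'\chi_2]+A_\star^2\E[\rho_1\psi_1'\,\beta_2z\,\psi_2'^2].
\end{equation}
The right-hand side is $O(1/\max\{\beta_1,\beta_2\})$. So $P_1\cdot Q_2$ tends to zero when $\beta_1/\beta_2$ tends to zero or infinity, and we may assume that $\beta_1\asymp\beta_2$. The first term is nonnegative. All integrands are even in $z$.

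For $z>0$, the identity $\psi(U)=1-1/(1+U)$ gives
\[
\rho_t(z)=\frac{N_t(z)}{1+\beta z},\qquad N_t(z)=1-\int\frac{1+\beta z}{1+\beta_\tau z}\,m_t(d\tau).
\]
Since $\beta_\tau\le\beta$, the function $N_t$ is nonincreasing, with $N_t(0)=\nu_t>0$. Thus $\rho_t$ changes sign at most once, at a point $z_t\in(0,\infty]$, and its positive part $\rho_t^+$ is nonincreasing. For every nonincreasing $W:[0,\infty]\to[0,1]$, it follows that
\begin{equation}\label{eq:cheb}
\E[\rho_i\beta_iz\psi_i'W(|z|)]=W(z_i)\Pi_i+\E\big[\rho_i\beta_iz\psi_i'\,(W(|z|)-W(z_i))\big]\ge-o(1/\beta_i).
\end{equation}
Indeed, the last integrand is nonnegative, and $\Pi_i\ge-o(1/\beta_i)$ by Eq.~\eqref{eq:Pi} and $p_\beta>0$. Taking $i=1$ and $W=\psi_2'^2$ bounds the third term of Eq.~\eqref{eq:three} from below.

For the second term, let $\{i,j\}=\{1,2\}$ with $\tau_j\le\tau_i$. On $z>0$,
\[
\partial_t(e^{t/T}\rho_t)=-e^{t/T}\dot b\,\beta z\psi'(\beta z)\le0 .
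\]
So $\rho_i<0$ wherever $\rho_j<0$, and $\rho_1\rho_2\ge\rho_i\rho_j^+$. Using the formula for $\chi$,
\[
\rho_1\rho_2\psi_1'\chi_2\ge\frac{2\beta_2}{\beta_i}\,\rho_i\beta_iz\psi_i'\,W(z),\qquad W=\frac{\rho_j^+\psi_j'}{1+\beta_2z}.
\]
This $W$ is nonincreasing, so Eq.~\eqref{eq:cheb} applies. The first claim follows.

If $\tau_1\le T$, then $N_1(z)\ge\nu_1-\beta_1z\ge\frac13-\beta_1z$. Hence $\beta_1z_1\ge\frac13$, and $\rho_1\ge\frac17$ on $0<\beta_1z\le\frac16$. On this interval, $W=\psi_2'^2$ exceeds $W(z_1)$ by a positive constant. The last expectation in Eq.~\eqref{eq:cheb} is then at least $c/\beta_1$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
In the first three steps, all times are at most $\Lambda T$. The terms $o(1)$ may depend on $\Lambda$, but the constants do not. We write $(\cdot)^-$ for the negative part.

\emph{Step 1: $\hat\omega_t\cdot Q_{t'}\ge-o(1)$.} Take the inner product of Eq.~\eqref{eq:I} with $Q_{t'}$. Since $J\sigma_\tau/\sigma\le1$ and $D\ge c$, Lemma~\ref{lem:sign} gives
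\[
(\hat\omega_t\cdot Q_{t'})^-\le o(1)+\frac CT\int_0^t(\hat\omega_\tau\cdot Q_{t'})^-\,d\tau .
\]
Bounded time intervals have vanishing weight under $d\tau/T$, so Gronwall's inequality proves the claim.

\emph{Step 2: $\hat\omega_t\cdot Q_t\ge c-o(1)$.} For $t\le T$, this follows from Eq.~\eqref{eq:I}, Step~1 and the second part of Lemma~\ref{lem:sign}. For $t>T$, put $q(\tau)=\omega_\tau\cdot Q_t/\sigma_t$. The same argument gives $q\ge c-o(1)$ on $[T/2,T]$. Let $t^*$ minimize $q$ on $[T,t]$. Equation~\eqref{eq:I} at time $t^*$, multiplied by $e^{t^*/T}$, gives
\[
q(t^*)+\int_0^{t^*}J\,\big(q(t^*)-q(\tau)\big)\,e^{\tau/T}\frac{d\tau}T\ge-o(1).
\]
The part of the integral over $[T,t^*]$ is nonpositive and can be dropped. On $[T/2,T]$ we have $Jq\ge c-o(1)$. On $[0,T/2]$, the contribution of $Jq$ is at least $-o(1)$, by Step~1. Hence $q(t)\ge q(t^*)\ge c-o(1)$.

\emph{Step 3: $\hat\omega_t\cdot v_t\ge c-o(1)$.} Write Eq.~\eqref{eq:II} at a time $t'\le t$, substitute $\omega_\tau-\omega_{t'}=\int_\tau^{t'}\sigma v\,db$, and exchange the integrals. This gives
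\[
D_{t'}v_{t'}=Q_{t'}+\int_0^{t'}G(t',\tau)\,v_\tau\,db_\tau+o(1),\qquad G(t',\tau)=\frac{\sigma_\tau}{\sigma_{t'}}\int_{[0,\tau]}\tilde J\,dm_{t'} .
\]
Since $0\le\tilde J(x)\le x$, we have $0\le G\le\min\{1,\tau/T\}\lesssim\beta_\tau/B$. By Step~1,
\[
(\hat\omega_t\cdot v_{t'})^-\le o(1)+C\int_0^{t'}(\hat\omega_t\cdot v_\tau)^-\,\frac{d\beta_\tau}B .
\]
The measure $d\beta/B$ has bounded mass and gives vanishing mass to bounded time intervals. By Gronwall's inequality, the left side and the integral are $o(1)$. Taking $t'=t$ in the equation for $v$ and using Step~2 proves the claim.

\emph{Step 4: times beyond $\Lambda T$.} By Proposition~\ref{prop:curve}, for all $\tau\le t$,
\[
\min\{1,b_t-b_\tau\}+\tilde J\,|\omega_\tau-\omega_t|/\sigma_t\lesssim e^{-\tau/2T}.
\]
Also $\int e^{-\tau/2T}m_t(d\tau)\le2e^{-t/2T}$. For $t\ge\Lambda T$, both $\sup|\bar r|$ and the memory term of Eq.~\eqref{eq:II} are therefore $O(e^{-\Lambda/2})$. So are $|\hat\omega_t-\hat\omega_{\Lambda T}|$ and, by (S2), $|Q_t-Q_{\Lambda T}|$. Equation~\eqref{eq:II} gives
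\[
D\,\hat\omega_t\cdot v_t\ge\hat\omega_{\Lambda T}\cdot Q_{\Lambda T}-Ce^{-\Lambda/2}-o(1)\ge c-Ce^{-\Lambda/2}-o(1).
\]
We choose $\Lambda$ large and then make the $o(1)$ terms small.
\end{proof}

\section{Proofs of the theorems}

We return to the original clock. Statement (i) is contained in Lemma~\ref{lem:red}.

\paragraph{From the reduced flow to the test error.}
Suppose that the reduced flow satisfies
\begin{equation}\label{eq:nondeg}
|g_t(x)|\ge c'\min\{t,1\}\min\{|w\cdot x|/|w|,\,1\}\qquad(0<t\le\infty),
\end{equation}
with $c'>0$ independent of $d$. For $0<\epsilon<1$, Markov's inequality gives
\[
\mathbb P_x\{\sign f_t\ne\sign g_t\}\le\epsilon+\frac{\E(f_t-g_t)^2}{(c'\epsilon\min\{t,1\})^2}.
\]
By Lemma~\ref{lem:red}, the test errors of the two flows then differ by a quantity that tends to zero in probability, uniformly on $(0,\infty]$. Before $t_\delta$, Eq.~\eqref{eq:nondeg} follows from Lemma~\ref{lem:early} and Proposition~\ref{prop:curve}.

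\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta$ and $t_1>t_0$ so that Proposition~\ref{prop:mono} applies for $t\ge t_1$. Since $\beta\lesssim B$ before $t_\delta$, the condition $B\le\kappa\alpha$ with small $\kappa$ ensures that $t_\delta=\infty$. The reduced flow has test error $\pi^{-1}\arctan|\omega|$.

For $t\le t_1$, Lemma~\ref{lem:early} gives $|\omega|\asymp\alpha^{-1/2}$. For $t\ge t_1$, Proposition~\ref{prop:mono} and the boundedness of $\hat\omega$ and $v$ give $|\omega|\asymp\sigma$. With the estimate of $\beta$ in Proposition~\ref{prop:curve}, this proves (ii).

For $t\ge t_1$ we have $\frac d{dt}|\omega|^2\le-c\sigma^2\dot b$. By Eqs.~\eqref{eq:vel} and~\eqref{eq:positive}, the decrease over any fixed interval is bounded below independently of $d$. For $t\le t_1$, we have $|\omega_t|\gtrsim\sqrt B\,|\omega_\infty|$. Since $B\ge(\alpha/\bar\mu^2)^{1/3}$, this exceeds $2|\omega_\infty|$ when $\alpha_0$ is large. These two facts prove (iii).
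\end{proof}

\paragraph{Beyond sharpness $\delta\alpha$.}
After $t_\delta$ the local expansions are unavailable, but Eq.~\eqref{eq:lyap} still holds. We combine it with a uniform bound. Treating a band around the boundary separately to avoid a logarithm is an idea of \citet{long}.

\begin{lemma}\label{lem:global}
For every $C_1$ there is a $C_2$ such that, for each large $\alpha$, the following holds with high probability. If $g(x)=\Gamma(\ue\cdot x)$, where $\Gamma$ is odd, continuous and increasing, and $\|y-g\|^2\le\|\eta\|^2+C_1/\alpha$, then $|\ue-w_\star|\le C_2/\alpha$.
\end{lemma}

\begin{proof}
We use the VC inequality \citep[Section~8.3]{versh}, combined with the bounded-differences inequality, in the following form. On $N$ independent samples, centered sums of indicators over a class of VC dimension at most $d+1$ are uniformly $O(\sqrt{Nd})$ with probability at least $1-e^{-d}$. The same holds for sums of indicators multiplied by independent, bounded, centered variables. We apply it a number of times that does not depend on $d$.

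Clip $\Gamma$ to $[-1,1]$, which can only lower the loss. Put $z'=\ue\cdot x$ and $\Delta=\Gamma(z')-A_\star\sign z$. Then $\|\Delta\|^2\le2\av{\eta\Delta}+C_1/\alpha$. Suppose that $\varrho/2<|\ue-w_\star|\le\varrho$ for a power of two $\varrho\in[1/\alpha,2]$. The band $|z|\le\varrho$ contains of order $n\varrho$ samples. In this band, $z$ and $z'$ have opposite signs with probability bounded below, and then $|\Delta|\ge A_\star$. The VC inequality gives
\[
\|\Delta\|^2\ge c\varrho-C\sqrt{\varrho/\alpha}.
\]

By the Glivenko--Cantelli theorem, $\av{\eta(\Gamma(z)-A_\star\sign z)}\to0$ uniformly over monotone $\Gamma$ bounded by one. Moreover,
\[
\Gamma(z')-\Gamma(z)=\int I_h\,d\Gamma(h),\qquad I_h=\ind\{z'>h\}-\ind\{z>h\},
\]
and $d\Gamma$ has mass at most two. It remains to bound $\av{\eta I_h}$ uniformly in $h$.

Fix $R\ge1$, and choose an interval $[(j-1)R\varrho,(j+2)R\varrho]$, with $j\in\mathbb Z$, that contains $[h-R\varrho,h+R\varrho]$. Samples with $z$ in this interval contribute $O(\sqrt{R\varrho/\alpha})$. This follows from the VC inequality for the finitely many intervals that meet $[-\alpha,\alpha]$; the others contain at most $n/\alpha$ samples in total. Outside the interval,
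\[
|I_h|\le\frac{(z'-z)^2}{(z-h)^2}\le\frac{2(z'-z)^2F(z)}{(R\varrho)^2},\qquad F(z)=\Big(1+\frac{(z-h)^2}{(R\varrho)^2}\Big)^{-1}.
\]
Since $F\in\mathcal C$, (S1) and (S3) give $\av{F(z'-z)^2}\le2\varrho^2(\av{z^2F}+\|\av{F\xi\xi^\top}\|_\op)\lesssim R\varrho^3$. These samples thus contribute $O(\varrho/R)$. Altogether,
\[
c\varrho\le C\sqrt{R\varrho/\alpha}+C\varrho/R+(C_1+1)/\alpha .
\]
Taking $R$ to be a large constant yields $\varrho\le C_2/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
If $t_\delta=\infty$, Proposition~\ref{prop:curve} gives $|\omega_\infty|\lesssim(\alpha B)^{-1/2}\lesssim1/\alpha$. Otherwise, Eq.~\eqref{eq:energy} holds at $t_\delta$, where $\beta=\delta\alpha$. Since $\mathcal V$ is nonincreasing and $\tilde y=y+O(1/\alpha)$,
\[
\|y-g_t\|^2\le\|\eta\|^2+C/\alpha\qquad(t_\delta\le t\le\infty).
\]
The right-hand side is at most $1-A_\star^2/2$, so $\|g_t\|\ge c$. The weights are bounded by Lemma~\ref{lem:red}, and $\|g_t\|\le3|w|\,|s_2\cdots s_{L+1}|$. Therefore $|w|$ and $s_2,\dots,s_{L+1}$ stay bounded away from zero, independently of $d$, and Eq.~\eqref{eq:nondeg} continues to hold. Lemma~\ref{lem:global} applies to $g_\infty$. Its test error is the angle between $w$ and $w_\star$ divided by $\pi$, which is $O(1/\alpha)$.
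\end{proof}

\end{document}
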